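# Secure Estimation and Positivity of the Zero-Error Secrecy Capacity of Finite Uncertain Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of an unstable scalar linear system with bounded disturbances is to be communicated over an uncertain wiretap channel with finite alphabets. The estimator's error must stay bounded, and the eavesdropper's uncertainty must diverge. Wiese et al. showed that this is possible if the zero-error secrecy capacity exceeds the logarithm of the system coefficient. For non-injective channels to the estimator, they left open when this capacity is positive and whether its positivity is necessary. We answer both questions. The capacity vanishes if and only if the channel has a single-letter property, called transparency, which can be tested in polynomial time. A bounded estimation error together with a diverging diameter of the eavesdropper's uncertainty set is achievable if and only if a bounded error alone is achievable and the channel is not transparent. Under the condition of Wiese et al., we also determine the optimal exponential growth rate of the volume of the eavesdropper's uncertainty set. The formula is multi-letter in general and single-letter if the estimator's channel is injective or deterministic.

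## I. Introduction

A sensor which reports the state of a plant to a remote estimator may be overheard. If the noise in the plant and in the channels is known only to lie in given sets, then accuracy and confidentiality must both hold for every noise realization. Wiese, Oechtering, Johansson, Papadimitratos, Sandberg and Skoglund [1] formulated this problem for a scalar system with coefficient $\lambda>1$. The encoder reaches the estimator through an uncertain channel $\mathbf T_B$, and the eavesdropper listens through an uncertain channel $\mathbf T_C$. A scheme is *reliable* if the estimation error is bounded. It is *d-secure* or *v-secure* if the diameter or the volume, respectively, of the eavesdropper's uncertainty set tends to infinity.

The main theorem of [1] states that all three properties can be achieved if the zero-error secrecy capacity $C_0(\mathbf T_B,\mathbf T_C)$ exceeds $\log\lambda$. This capacity is either zero or equal to the zero-error capacity $C_0(\mathbf T_B)$. A test which separates the two cases, and a converse to the main theorem, are given in [1] only for injective $\mathbf T_B$. The general case of both questions is posed there as an open problem, as is the optimal speed of volume growth.

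*Contributions:* All our results assume finite channel alphabets and the scalar system of [1].

1. We show that $C_0(\mathbf T_B,\mathbf T_C)=0$ if and only if the channel is *transparent* (Theorem 1). This property refers to one channel use and is decidable in polynomial time. The main work is to construct a wiretap code for every channel which is not transparent.
2. We replace the sufficient condition of [1] by a characterization (Theorem 3). Reliability and d-security are jointly achievable if and only if reliability is achievable and the channel is not transparent. If $C_0(\mathbf T_B)\ne\log\lambda$, the same holds for v-security.
3. For $C_0(\mathbf T_B,\mathbf T_C)>\log\lambda$, we express the optimal volume growth rate through a multi-letter quantity of the channel (Theorem 4). We give a single-letter formula for this quantity when confusability at the estimator is transitive (Theorem 2).

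*Related work:* Zero-error capacity is due to Shannon [3]. Its role in estimation was established by Matveev and Savkin [4] and, for nonstochastic channels, by Nair [5]. Channels with memory are treated in [6]. The closest works to ours are [1] and its precursor [2]. From them we take the model, the quantizer, and the idea that instability amplifies an early ambiguity. Later work on confidential estimation considers other models, such as random packet losses [7] or privacy filters for stable systems [8]. We know of no earlier solution of the problems above.

Several of our tools are borrowed. The test for transparency is an instance of the classical algorithm for Büchi games [9]. Zhao and Permuter [10] used a different game to decide positivity of a zero-error feedback capacity. Our code construction was inspired by the write-once memories of Rivest and Shamir [11]. We also use the random-order method for independent sets [12], an analog of the core decomposition of graphs [13], and random binning as in Wyner's wiretap coding [14].

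*Notation:* We write $\sharp\mathcal S$ for the cardinality of a set, $|\mathcal I|$ for the length of an interval, and $x(0\!:\!t)$ for $(x(0),\dots,x(t))$. The restriction of a word $u$ to a set $G$ of positions is $u_G$. The symbol $\log$ and the entropy $H$ refer to base 2. Volume is outer Lebesgue measure.

*Outline:* Sections II and III state the results on channels and on estimation. Section IV analyzes the quantizer, and Section V proves the estimation results. Examples follow in Section VI and the conclusion in Section VII. Appendices A and B contain the proofs for Sections II and IV.

## II. Uncertain Wiretap Channels

#### 1) Channels and Codes

Let $\mathcal A,\mathcal B,\mathcal C$ be finite nonempty alphabets. An *uncertain wiretap channel* assigns to every $a\in\mathcal A$ nonempty sets $\mathbf T_B(a)\subseteq\mathcal B$ and $\mathbf T_C(a)\subseteq\mathcal C$ of possible outputs. It acts on words letter by letter. We put $\mathbf T_C^{-1}(c):=\{a:c\in\mathbf T_C(a)\}$.

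Two letters are *confusable*, written $a\sim a'$, if $\mathbf T_B(a)\cap\mathbf T_B(a')\neq\varnothing$. In particular, $a\sim a$. The channel $\mathbf T_B$ is *injective* if distinct letters are never confusable. For words, $u\sim v$ means that $u_i\sim v_i$ for all $i$. A word $u\in\mathcal A^n$ *explains* $z\in\mathcal C^n$ if $z_i\in\mathbf T_C(u_i)$ for all $i$.

A *zero-error code* of length $n$ with $M$ messages consists of nonempty sets $\mathbf F(0),\dots,\mathbf F(M-1)\subseteq\mathcal A^n$ of codewords, such that codewords of different messages are never confusable. Its rate is $(\log M)/n$. The *list* of $z\in\mathcal C^n$ is the set of messages having a codeword which explains $z$. If every nonempty list has at least $\gamma\geq2$ elements, the code is a *wiretap code*, or more precisely an *$(n,M,\gamma)$-code*. When zero-error codes are concatenated, the numbers of messages and the list sizes multiply.

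The capacities $C_0(\mathbf T_B)$ and $C_0(\mathbf T_B,\mathbf T_C)$ are the suprema of the rates of zero-error codes and of wiretap codes, respectively. The latter is 0 if no wiretap code exists. By [1, Theorem 1],

$$C_0(\mathbf T_B,\mathbf T_C)\in\{0,\;C_0(\mathbf T_B)\}.\tag{1}$$

Indeed, a fixed wiretap code followed by any zero-error code is a wiretap code.

#### 2) Capacity Results

**Definition 1.** The channel $(\mathbf T_B,\mathbf T_C)$ is *transparent* if one can assign to every $a\in\mathcal A$ an integer $\rho(a)$ and an output $\sigma(a)\in\mathbf T_C(a)$ such that, for all $a\in\mathcal A$ and $a'\in\mathbf T_C^{-1}(\sigma(a))$,

$$\rho(a')\le\rho(a),\quad\text{with equality only if }a'\sim a.\tag{2}$$

On such a channel, the eavesdropper may locate the input up to confusability, whichever words the encoder uses.

**Lemma 1.** *Let the channel be transparent and let $\mathcal S\subseteq\mathcal A^n$ be nonempty. Then there are a word $u\in\mathcal S$ and a word $z$ explained by $u$ such that every $v\in\mathcal S$ which explains $z$ satisfies $v\sim u$.*

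It turns out that this is the only obstruction to wiretap coding.

**Theorem 1.** *Let $(\mathbf T_B,\mathbf T_C)$ have finite alphabets. If it is transparent, then $C_0(\mathbf T_B,\mathbf T_C)=0$. Otherwise, $C_0(\mathbf T_B,\mathbf T_C)=C_0(\mathbf T_B)>0$. Transparency can be decided in time polynomial in the alphabet sizes.*

Lemma 1 and Theorem 1 are proved in Appendix A. Although the criterion concerns one channel use, the codes may need a larger blocklength; see Example 1.

#### 3) Growth Rate of the Eavesdropper's Lists

For $0<R<C_0(\mathbf T_B,\mathbf T_C)$, define

$$\Gamma(R):=\sup\Bigl\{\frac{\log\gamma}{n}:\text{there is an }(n,M,\gamma)\text{-code with }M>2^{nR}\Bigr\}.\tag{3}$$

This number is positive. We can evaluate it if $\sim$ is transitive, which holds in particular if $\mathbf T_B$ is injective or deterministic. In that case, let $\pi(a)$ denote the equivalence class of $a$.

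Decompose $\mathcal A$ as follows, starting from $\mathcal V_1=\mathcal A$. While $\mathcal V_j\neq\varnothing$, choose $c_j\in\mathcal C$ such that $\mathcal D_j:=\mathcal V_j\cap\mathbf T_C^{-1}(c_j)$ is nonempty and meets as few classes as possible. Call this number of classes $d_j$, and set $\mathcal V_{j+1}:=\mathcal V_j\setminus\mathcal D_j$. For $a\in\mathcal D_j$, put $h(a):=\max\{d_1,\dots,d_j\}$.

**Theorem 2.** *If $\sim$ is transitive and $0<R<C_0(\mathbf T_B,\mathbf T_C)$, then*

$$\Gamma(R)=\max\{\mathbb E\log h(X):H(\pi(X))\ge R\},$$

*where $X$ ranges over the random variables with values in $\mathcal A$.*

This theorem is also proved in Appendix A.

## III. Secure Estimation

### A. The Model

We use the model of [1]. The system is

$$x(t+1)=\lambda x(t)+w(t),\qquad x(0)\in\mathcal I_0,\qquad |w(t)|\le\Omega/2,\tag{4}$$

where $\lambda>1$, $\Omega\ge0$, $\mathcal I_0$ is a compact interval, and $|\mathcal I_0|+\Omega>0$.

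A *transmission scheme* of blocklength $n$ works in blocks $k=0,1,\dots$. In block $k$, the encoder assigns to $x(0\!:\!kn)$ a nonempty subset of $\mathcal A^n$, any element of which may be sent. From the $(k+1)n$ outputs of $\mathbf T_B$ received so far, the estimator then estimates those of $x(0),\dots,x(kn)$ which it has not yet estimated.

Call $z\in\mathcal C^{(k+1)n}$ *possible* if some trajectory $x(0\!:\!kn)$ can generate it at the eavesdropper. Let $\mathcal X_k(z)$ be the set of all these trajectories. Distances between trajectories are measured in the maximum norm.

**Definition 2.** A scheme is *reliable* with constant $\kappa>0$ if, for every $k$, any two trajectories up to time $kn$ which can lead to the same sequence of estimates have distance at most $\kappa$. Put

$$\delta(k):=\min_z\operatorname{diam}\mathcal X_k(z),\qquad \nu(k):=\min_z\operatorname{vol}\{x(kn):x\in\mathcal X_k(z)\},$$

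where the minima are over all possible $z$. The scheme is *d-secure* if $\delta(k)\to\infty$ and *v-secure* if $\nu(k)\to\infty$. Its *volume exponent* is $\liminf_{k\to\infty}(\log\nu(k))/(kn)$.

A uniformly bounded estimation error implies reliability, and v-security implies d-security.

### B. Results for Secure Estimation

**Theorem 3.** *Consider the system (4) and an uncertain wiretap channel with finite alphabets.*

*(a) If the channel is transparent, then every scheme which is reliable with constant $\kappa$ satisfies $\delta(k)\le2\kappa$ for all $k$.*

*(b) A reliable and d-secure scheme exists if and only if a reliable scheme exists and the channel is not transparent.*

*(c) If $C_0(\mathbf T_B)\neq\log\lambda$, the following are equivalent:*

1. *There is a reliable and d-secure scheme.*
2. *The channel is not transparent and $C_0(\mathbf T_B)>\log\lambda$.*
3. *$C_0(\mathbf T_B,\mathbf T_C)>\log\lambda$.*
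4. *There is a reliable and v-secure scheme.*

The implication from 3 to 4 is the main theorem of [1]. Part (b) includes the critical case $C_0(\mathbf T_B)=\log\lambda$, where that theorem does not apply.

Our second result determines how fast the eavesdropper's uncertainty can be made to grow.

**Theorem 4.** *Let the alphabets be finite and $C_0(\mathbf T_B,\mathbf T_C)>\log\lambda$. Then the supremum of the volume exponents of all reliable schemes for (4) is*

$$E^*=\min\{\log\lambda,\;\Gamma(\log\lambda)\}.$$

*In particular, it does not depend on $\Omega$ or $\mathcal I_0$.*

Both theorems are proved in Section V.

## IV. Quantizer Analysis

We use the uniform quantizer of [1], with a number of levels which exceeds the expansion per block only by a constant factor. Let

$$\Lambda:=\lambda^n\ge8,\qquad M:=\lceil2\Lambda\rceil\le3\Lambda,\qquad\Omega_n:=\Omega\,\frac{\Lambda-1}{\lambda-1}.$$

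Partition $\mathcal I_0$ into $M$ intervals of equal length, the *cells* of level 0. If $\mathcal I_0$ is a point, it is the only such cell. For a cell $\mathcal P$ of level $k$, partition $\Lambda\mathcal P+[-\Omega_n/2,\Omega_n/2]$ into $M$ intervals of equal length. These are the *children* of $\mathcal P$, and they have level $k+1$. Each partition is numbered $0,\dots,M-1$ from left to right.

The message $m(0)$ is the number of the cell containing $x(0)$. For $k\geq1$, the message $m(k)$ is the number of that child of the previous cell which contains $x(kn)$. By induction, the cell $\mathcal P(m(0\!:\!k))$ is exactly the set of states $x(kn)$ of trajectories with messages $m(0\!:\!k)$. All cells of level $k$ have the same length $\ell_k$, and

$$\ell_0=|\mathcal I_0|/M,\qquad \ell_{k+1}=(\Lambda\ell_k+\Omega_n)/M.\tag{5}$$

Cells with different parents can overlap. With our choice of $M$, this costs only a constant factor per block.

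**Lemma 2.** *The sequence $(\ell_k)$ is bounded. Moreover, there is a $k_0$ with $\ell_{k_0}>0$ and the following property. Fix a cell $\mathcal P(m(0\!:\!k_0))$ and, for $k_0<i\le k$, a set $\mathcal M_i$ of at least $\gamma$ messages. Then the union of the cells $\mathcal P(m(0\!:\!k))$ with $m(i)\in\mathcal M_i$ for $k_0<i\le k$ has volume at least $(\gamma/24)^{k-k_0}\ell_{k_0}$.*

The next lemma adapts a wiretap code to this number of levels.

**Lemma 3.** *Suppose that there is an $(n_1,M_1,\gamma_1)$-code with $M_1>\lambda^{n_1}$. For every sufficiently large multiple $n$ of $n_1$, there is an $(n,M,\gamma)$-code with $M=\lceil2\lambda^n\rceil$ and $\gamma\ge\frac14\min\{M,\gamma_1^{n/n_1}\}$.*

Both lemmas are proved in Appendix B.

## V. Secure Estimation – Proofs

Two facts are used repeatedly. First, confusable input words can lead to the same estimates. Hence a scheme which is reliable with constant $\kappa$ has the following property:

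**(R)** If trajectories $x,x'$ up to time $kn$ can generate input words $u\sim u'$, then $\|x-x'\|_\infty\le\kappa$.

Second, the states reachable at time $kn$ form an interval of length

$$L_k=\lambda^{kn}|\mathcal I_0|+\Omega\,\frac{\lambda^{kn}-1}{\lambda-1},$$

and $L_k/\lambda^{kn}$ has a finite positive limit.

### A. Proof of Theorem 3

#### 1) Transparent Channels

Apply Lemma 1 to the set of all input words of length $(k+1)n$ which the scheme can generate. This yields a word $u$ and a possible $z$. Every trajectory in $\mathcal X_k(z)$ can generate some $v\sim u$. By (R), it lies within distance $\kappa$ of a fixed trajectory which generates $u$. This proves (a) and the necessity part of (b).

#### 2) Making a Reliable Scheme d-Secure

Let a reliable scheme of blocklength $n$ be given, and let the channel be non-transparent. By Theorem 1, there is a wiretap code with messages $m\in\{0,\dots,M-1\}$. Append a zero-error code for one bit $\beta$. Then pad with a fixed letter to a length $n'$ which is a multiple of $n$.

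Put $\theta:=x(0)$ if $|\mathcal I_0|>0$, and $\theta:=w(0)$ otherwise. Then $\theta$ is known at time 1 and ranges over an interval $[\alpha,\alpha+M\varepsilon]$ with $\varepsilon>0$. Write

$$\theta=\tilde\theta+j\varepsilon,\qquad\tilde\theta\in[\alpha,\alpha+\varepsilon),\quad j\in\{0,\dots,M\}.$$

Let $\tilde x$ be the trajectory obtained from $x$ by replacing $\theta$ by $\tilde\theta$ and keeping all other disturbances. For $t\ge1$, the difference $x(t)-\tilde x(t)$ equals $j\varepsilon\lambda^t$ in the first case and $j\varepsilon\lambda^{t-1}$ in the second.

Call $(m,\beta)$ *allowed* if $m+\beta=j$ and, in addition, $\beta=0$ or $\tilde\theta=\alpha$. An allowed pair always exists. The bit $\beta$ is only needed to accommodate the endpoint $j=M$.

The new scheme has blocklength $n'$. Block 0 carries a fixed word. Block 1 carries any codeword of any allowed pair. From block 2 on, the encoder sends the symbols which the given scheme produces for $\tilde x$, delayed by $2n'$ channel uses.

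After block $k\geq2$, the estimator knows $j$. By (R), it also knows $\tilde x$ up to time $(k-1)n'-n$ within $\kappa$. It has to extrapolate over at most $2n'$ steps, so its error is uniformly bounded. The states estimated in blocks 0 and 1 are bounded in any case. Thus the scheme is reliable.

Now let $k\geq 1$, and let $z$ be generated by $x$ using the pair $(m,\beta)$. The list of the wiretap code contains some $m'\ne m$. There is a trajectory $x'$ of (4) with the same $\tilde x$ and with $j'=m'+\beta$, and $(m',\beta)$ is allowed for it. Hence $x'\in\mathcal X_k(z)$ and $\delta(k)\ge\varepsilon\lambda^{kn'-1}$. This completes the proof of (b).

#### 3) The Equivalences

Reliability implies $C_0(\mathbf T_B)\ge\log\lambda$, as shown by Nair [5]. Indeed, by (R), trajectories whose final states are spaced $2\kappa$ apart yield a zero-error code of length $(k+1)n$ with at least $L_k/(2\kappa)$ messages.

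Together with (a), this shows that 1 implies 2. By Theorem 1, 2 implies 3. That 3 implies 4 is [1, Theorem 3]; it also follows from Theorem 4, since $E^*>0$. Finally, 4 implies 1 by definition. ∎

### B. Proof of Theorem 4

#### 1) Achievability

Take any $(n_1,M_1,\gamma_1)$-code with $M_1>\lambda^{n_1}$. For a large multiple $n$ of $n_1$, send the quantizer messages with the code of Lemma 3.

The estimator recovers the messages, so it knows $x(kn)$ within $\ell_k$. For $0\le i<n$ and $k\geq1$, the state $x(kn-i)$ differs from $\lambda^{-i}x(kn)$ by a bounded amount. Hence the scheme is reliable.

Let $z$ be possible, and fix the messages $m(0\!:\!k_0)$ of one trajectory which generates it. Every continuation by messages from the lists of the later blocks can generate $z$ as well. By Lemma 2, the volume exponent is at least

$$\frac1n\log\frac\gamma{24}\;\ge\;\min\Bigl\{\log\lambda,\frac{\log\gamma_1}{n_1}\Bigr\}-\frac{\log96}{n}.$$

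Now let $n\to\infty$ and take the supremum over the initial code.

#### 2) Converse

Let a reliable scheme have volume exponent $E$. Since $\nu(k)\le L_k$, we have $E\le\log\lambda$. It remains to show that $\Gamma(\log\lambda)\ge E'$ whenever $0<E'<E$.

Let $k$ be large and $t:=(k+1)n$. For every input word $u$ of length $t$ which the scheme can generate, fix a generating trajectory $x_u$ and put $j(u):=\lfloor x_u(kn)/\kappa\rfloor$. Property (R) has two consequences:

- If $u\sim u'$, then $|j(u)-j(u')|\le1$.
- Every trajectory which can generate $u$ ends in $[(j(u)-1)\kappa,(j(u)+2)\kappa]$.

Let $\mathcal J$ be the set of all values $j(u)$. For possible $z$, let $\mathcal J_z$ be the set of values taken on words which explain $z$. For large $k$,

$$\frac{L_k}{3\kappa}\le\sharp\mathcal J\le\frac{L_k}\kappa+2,\qquad\sharp\mathcal J_z\ge\frac{\nu(k)}{3\kappa}\ge2^{E't}.$$

Cut $\mathcal J$ into disjoint pieces of size $t^2$, discarding the remainder, and do the same with each $\mathcal J_z$. There are $2^{O(t)}$ pieces in total. Apply Lemma 4 of Appendix A, with $\Delta=3$, to the graph on $\mathcal J$ which joins consecutive integers. It gives a set $\mathcal J^*\subseteq\mathcal J$ which meets every piece and contains no two consecutive integers.

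The sets $\{u:j(u)=j\}$ with $j\in\mathcal J^*$ therefore form a $(t,M,\gamma)$-code, where for large $k$

$$M\ge\lambda^t/t^3,\qquad\gamma=\lfloor2^{E't}/t^2\rfloor.$$

Append $O(\log t)$ copies of a fixed zero-error code of rate larger than $\log\lambda$. This raises the total rate above $\log\lambda$ and does not decrease $\gamma$. Letting $k\to\infty$ gives $\Gamma(\log\lambda)\ge E'$. ∎

## VI. Discussion: Transparency and Volume Growth

**Example 1.** Let all alphabets be $\mathbb Z_5$ and $\mathbf T_B(a)=\{a,a+1\}$. Then $C_0(\mathbf T_B)=\frac12\log5$ by [15]. Consider the two eavesdropper channels

$$\mathbf T_C(a)=\{a-1,a,a+1\},\qquad\mathbf T_C'(a)=\{a-1,a+1\}.$$

In neither case is there a wiretap code of length 1, and in neither case does the elimination procedure of [1, Appendix A] remove a letter.

The first channel is transparent, with constant $\rho$ and $\sigma(a)=a$. The second is not. Indeed, every output of $a$ is also explained by a letter $a\pm2\not\sim a$, so (2) fails at a letter with minimal $\rho$. Thus reliable and secure estimation is possible against $\mathbf T_C'$ for all $1<\lambda<\sqrt5$, and against $\mathbf T_C$ for no $\lambda>1$. Enlarging the sets of possible outputs can help the eavesdropper, because security must hold for every output.

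We next compare Theorem 4 with [1, Lemma 2]. Take an $(n,M,\gamma)$-code of rate $R>\log\lambda$, and put $\Gamma_0=(\log\gamma)/n$. For $\Omega>0$, that lemma guarantees the exponent

$$\frac{\Gamma_0\log\lambda}{R+2\log\lambda+\varepsilon_n},\qquad\varepsilon_n>0.$$

This is smaller than both $\Gamma_0/3$ and $\log\lambda$. Starting from the same code, our schemes approach $\min\{\Gamma_0,\log\lambda\}$.

**Example 2.** Let $\mathbf T_B$ be injective on three letters, and let $\mathbf T_C(a_1)=\mathbf T_C(a_2)=\{c\}$ and $\mathbf T_C(a_3)=\{c'\}$. Then $h(a_1)=h(a_2)=2$ and $h(a_3)=1$. For $1<\lambda\le2$, Theorems 2 and 4 give $E^*=\log\lambda$. For $2<\lambda<3$, the exponent $E^*$ is the solution $s\in(2/3,1)$ of

$$s-s\log s-(1-s)\log(1-s)=\log\lambda.$$

In this range $E^*$ decreases with $\lambda$, because a faster system forces the encoder to use the revealing letter $a_3$ more often.

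## VII. Conclusion

For finite alphabets, transparency decides whether the zero-error secrecy capacity is positive. It also decides whether d-security can be added to reliable estimation of the system (4). Above the threshold of [1], the best volume exponent is determined by $\lambda$ and the function $\Gamma$.

Some questions remain. At $C_0(\mathbf T_B)=\log\lambda$, we have not determined when reliability alone, or reliability with v-security, is achievable. We have no single-letter formula for $\Gamma$ if $\sim$ is not transitive. Finally, the codes behind Theorem 1 are extremely long, and the shortest possible blocklength is unknown.

## Appendix A. Uncertain Wiretap Channels: Proofs

#### 1) Proof of Lemma 1

Choose $u\in\mathcal S$ which minimizes $\sum_i\rho(u_i)$, and put $z_i:=\sigma(u_i)$. If $v\in\mathcal S$ explains $z$, then $\rho(v_i)\le\rho(u_i)$ for all $i$. By minimality, equality holds in every position. Hence $v\sim u$ by (2). ∎

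#### 2) A Selection Lemma

**Lemma 4.** *Let every closed neighborhood in a finite graph have at most $\Delta$ vertices. Given $Q$ sets of vertices, each with more than $\Delta^3\ln Q$ elements, there is an independent set which meets all of them.*

*Proof.* Give the vertices independent uniform weights in $[0,1]$. Select every vertex whose weight is smaller than those of all its neighbors. The selected set is independent.

Let $\mathcal L$ be one of the given sets. Greedy choice yields at least $\sharp\mathcal L/\Delta^2$ vertices of $\mathcal L$ with pairwise disjoint closed neighborhoods. They are selected independently, each with probability at least $1/\Delta$. So $\mathcal L$ is missed with probability at most $\exp(-\sharp\mathcal L/\Delta^3)<1/Q$. The union bound finishes the proof. ∎

#### 3) Traps and Layerings

Let $\mathcal W\subseteq\mathcal A$. A nonempty set $\mathcal U\subseteq\mathcal W$ is a *trap* of $\mathcal W$ if every $a\in\mathcal U$ has an output $c\in\mathbf T_C(a)$ with

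$$\mathcal W\cap\mathbf T_C^{-1}(c)\subseteq\{a'\in\mathcal U:a'\sim a\}.\tag{6}$$

We will build a wiretap code on any nonempty set $\mathcal W$ without traps, adding one letter at a time. The induction uses the following relaxation of a code.

**Definition 3.** A *layering* of $\mathcal U\subseteq\mathcal W$ of length $n$ consists of a *rank* function $r:\mathcal U^n\to\{0,1,2,\dots\}$ and a function $g$ on $\mathcal U^n$ with two properties.

**(L1)** If $u\sim v$ and $r(u)=r(v)$, then $g(u)=g(v)$.

**(L2)** Whenever $u\in\mathcal U^n$ explains $z$, there is a *reply* $v\in\mathcal W^n$ which explains $z$ and is of one of the following kinds:

- an *exit*: $v\notin\mathcal U^n$;
- a *descent*: $v\in\mathcal U^n$ and $r(v)<r(u)$;
- a *switch*: $v\in\mathcal U^n$, $r(v)=r(u)$ and $g(v)\ne g(u)$.

**Lemma 5.** *If $\mathcal W$ has no trap, then every nonempty $\mathcal U\subseteq\mathcal W$ has a layering.*

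We first deduce Theorem 1 from this lemma.

#### 4) Proof of Theorem 1

If the channel is transparent, apply Lemma 1 to the codewords of any zero-error code. The resulting $z$ has a list of size one. So there is no wiretap code.

For an arbitrary channel, set $\mathcal W_1=\mathcal A$. As long as $\mathcal W_j$ has a trap $\mathcal U_j$, put $\mathcal W_{j+1}:=\mathcal W_j\setminus\mathcal U_j$. There are two possible outcomes.

Suppose that all letters are removed. For $a\in\mathcal U_j$, let $\rho(a):=j$ and let $\sigma(a)$ be the output from (6). A letter $a'\in\mathbf T_C^{-1}(\sigma(a))$ either lies outside $\mathcal W_j$, so that $\rho(a')<j$, or it lies in $\mathcal U_j$ and satisfies $a'\sim a$. Thus the channel is transparent.

Otherwise, the procedure ends with a nonempty set $\mathcal W$ without traps. Take a layering of $\mathcal U=\mathcal W$, and partition the words of minimal rank according to the value of $g$. By (L1), this is a zero-error code. Its codewords have neither exits nor descents, so all their replies are switches. Hence it is a wiretap code. The channel is therefore not transparent, and (1) gives $C_0(\mathbf T_B,\mathbf T_C)=C_0(\mathbf T_B)>0$.

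To search for a trap of a set $\mathcal W$, start with $\mathcal U=\mathcal W$ and repeatedly delete from $\mathcal U$ a letter which has no output satisfying (6). The right-hand side of (6) is monotone in $\mathcal U$, so no letter of a trap is ever deleted. The search thus ends with a trap if there is one, and with the empty set otherwise. At most $\sharp\mathcal A$ searches are needed, each with at most $\sharp\mathcal A$ deletions. The running time is therefore polynomial. ∎

#### 5) Proof of Lemma 5

We use induction on $\sharp\mathcal U$. Since $\mathcal U$ is not a trap, it contains a letter $a_*$ for which (6) fails for every output. So for every $c\in\mathbf T_C(a_*)$ we can fix a letter $s(c)\in\mathcal W\cap\mathbf T_C^{-1}(c)$ with

$$s(c)\notin\mathcal U\quad\text{or}\quad s(c)\not\sim a_*.\tag{7}$$

If $\mathcal U=\{a_*\}$, every $s(c)$ is an exit, and constant functions form a layering of length 1.

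Otherwise, $\mathcal U':=\mathcal U\setminus\{a_*\}$ has a layering $(r',g')$ of some length $p$, with ranks in $\{0,\dots,K-1\}$. Fix one reply for every pair occurring in its property (L2).

The idea is to treat a long word as a memory. Positions holding $a_*$ are blank. By (7), unless there is an exit, a blank position can be marked in a way which the receiver detects and which remains consistent with the eavesdropper's output. Marking uses up blank positions. The layering of $\mathcal U'$, run on many groups of positions in parallel, restores them fast enough.

*Step 1: Parameters.* Put $q:=3p+2$. Choose an integer $N$ so large that

$$\frac N4\ge q+\eta,\qquad\text{where }\eta:=2Kpq\ln\bigl(1+K(N+p)\bigr).\tag{8}$$

Let $n\ge6(N+p)$ be a multiple of $N$, to be taken large in Step 4. Divide the positions $1,\dots,n$ into *pages* of size $N$. A set $D$ of positions is *admissible* if there is a page outside which $D$ has fewer than $p$ elements. Such a set has at most $N+p$ elements, and there are $O(n^p)$ admissible sets. Here and below, implied constants do not depend on $n$.

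*Step 2: Configurations.* A *configuration* $(u,D,\mathcal G)$ consists of a word $u\in\mathcal U^n$, an admissible set $D$, and a family $\mathcal G$ of $\lfloor\sharp D/p\rfloor$ disjoint $p$-element subsets of $D$, called *groups*. We require that $u_i\in\mathcal U'$ for $i\in D$. We also require that every position $i\notin D$ is either *blank*, meaning $u_i=a_*$, or *marked*, meaning $u_i\not\sim a_*$.

Let $Y$ be the set of marked positions. The *label* of the configuration is

$$\bigl(Y,\;D,\;\mathcal G,\;(r'(u_G))_{G\in\mathcal G}\bigr).$$

We associate with it the numbers

$$\psi:=1+K\,\sharp D-\sum_{G\in\mathcal G}\bigl(K-1-r'(u_G)\bigr),\qquad\Psi:=\sharp Y+2Kpq\ln\psi.$$

Since $1\le\psi\le1+K\sharp D$, we have

$$\sharp Y\le\Psi\le\sharp Y+\eta.\tag{9}$$

A configuration is *light* if $\Psi\le n/3$. This depends only on its label. A light configuration has at least $n-n/3-(N+p)\ge n/2$ blank positions.

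*Step 3: Replies of light configurations.* Let $(u,D,\mathcal G)$ be light and let $u$ explain $z$. Each group $G$ has its fixed reply to $(u_G,z_G)$. Substituting this reply for $u_G$, or substituting $s(z_i)$ in a blank position $i$, preserves the property of explaining $z$. We distinguish three cases.

*Case A: One of these substitutions introduces a letter outside $\mathcal U$.* Performing it yields an exit.

*Case B: Case A does not hold, and the reply of some group is a switch for $(r',g')$.* Substitute in this group only. The result is a configuration with the same label, in which the value of $g'$ on this group has changed.

*Case C: Neither A nor B holds.* We claim that there are light configurations whose words explain $z$ and which have at least $\binom{\lceil n/2\rceil}{q}$ different labels, all different from the current one. To see this, we first pass to an intermediate configuration with

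$$\Psi\le n/3-q.\tag{10}$$

(i) Suppose that $\mathcal G\ne\varnothing$. The reply of each group lies in $\mathcal U^p$, and it either is a descent for $r'$ or contains $a_*$. Substitute in all groups. Remove from $D$ the positions now holding $a_*$, and dissolve the groups which contained them. Form new groups from ungrouped positions of $D$ until fewer than $p$ remain.

A descent lowers $\psi$ by at least 1. A dissolved group lowers $K\sharp D$ by at least $K$, while dropping its term raises $\psi$ by at most $K-1$. New groups do not raise $\psi$. So $\psi$ falls by at least the original number $\sharp\mathcal G$ of groups.

Originally $\sharp D\le2p\,\sharp\mathcal G-1$, and hence $\psi\le2Kp\,\sharp\mathcal G$. Therefore $\ln\psi$ falls by at least $1/(2Kp)$. Since $Y$ is unchanged, $\Psi$ falls by at least $q$.

(ii) Suppose that $\mathcal G=\varnothing$ and $\sharp Y\ge n/4$. Some page contains at least $N/4$ marked positions, and their letters lie in $\mathcal U'$. Move them from $Y$ to $D$ and form groups. The new $D$ is admissible because the old one had fewer than $p$ elements. By (8) and (9), $\Psi$ falls by at least $N/4-\eta\ge q$.

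(iii) Suppose that $\mathcal G=\varnothing$ and $\sharp Y<n/4$. Change nothing. By (8), (9) and $n\ge3N$, we have $\Psi\le n/4+\eta\le n/3-q$.

This establishes (10). Every position which was blank originally is still blank. Choose any $q$ of these positions and substitute $s(z_i)$ in them. Since Case A does not hold, (7) shows that they become marked. This raises $\Psi$ by $q$, so the result is light. Different choices give different sets of marked positions, and none of these equals the original $Y$. The claim follows.

*Step 4: Selecting labels.* Say that two labels, with marked sets $Y,\tilde Y$ and admissible sets $D,\tilde D$, *conflict* if $Y$ and $\tilde Y$ agree outside $D\cup\tilde D$. If the labels of two configurations do not conflict, some position is marked in one and blank in the other. Hence

$$\text{configurations with confusable words have conflicting labels.}\tag{11}$$

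A label conflicts with at most $\Delta=O(n^p)$ labels, itself included. Indeed, there are $O(n^p)$ choices of $\tilde D$. For each of them there are at most $2^{2(N+p)}$ choices of $\tilde Y$ and a bounded number of choices of groups and ranks.

Every pair of a light configuration and a word $z$ in Case C provides a set of at least $\binom{\lceil n/2\rceil}{q}$ labels. This bound has order $n^{3p+2}$. The number $Q$ of such pairs is at most $2^{O(n)}$, so $\Delta^3\ln Q=O(n^{3p+1})$. For large $n$, Lemma 4 yields a set of *selected* labels which meets all these sets and in which no two distinct labels conflict. If Case C never occurs, select no labels.

Let $\mathcal S$ be the set of words of light configurations with selected labels. By (11), confusable words of $\mathcal S$ have the same selected label. In particular, each $u\in\mathcal S$ belongs to exactly one such configuration.

*Step 5: The layering.* We define $r$ and $g$ on three kinds of words. Different kinds receive different ranks, so (L1) can be checked for each kind separately. Let $D(u):=\{i:u_i\ne a_*\}$.

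*Words $u\in\mathcal S$.* Put $r(u):=0$. Let $g(u)$ consist of the selected label of $u$ together with the tuple $(g'(u_G))_{G\in\mathcal G}$.

Confusable words of $\mathcal S$ share their label, hence their groups and the ranks of these groups. By (L1) for $(r',g')$, they also share the values of $g'$. This proves (L1). As for (L2), Case A gives an exit and Case B gives a switch. In Case C, one of the new labels is selected, which gives a switch as well.

*Words $u\notin\mathcal S$ with $\sharp D(u)<p$.* Put $r(u):=1$ and let $g$ be constant, so that (L1) holds. The triple $(u,D(u),\varnothing)$ is a configuration with $Y=\varnothing$, and it is light by (8) and (9). It has no groups, so Case A or Case C applies. The former gives an exit and the latter a descent into $\mathcal S$.

*Words $u\notin\mathcal S$ with $\sharp D(u)\ge p$.* Number all sets of positions by distinct integers $e(D)\ge0$, giving smaller numbers to sets of smaller cardinality. Let $G(u)$ consist of the first $p$ elements of $D(u)$, and put

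$$r(u):=2+K\,e(D(u))+r'(u_{G(u)}),\qquad g(u):=g'(u_{G(u)}).$$

Words of equal rank have the same $D(u)$ and the same $r'(u_{G(u)})$. So (L1) is inherited from $(r',g')$.

For (L2), substitute the fixed reply in $G(u)$ and call the result $v$. If $v\notin\mathcal U^n$, it is an exit. If $v\in\mathcal U^n$ and either $v\in\mathcal S$ or $D(v)\subsetneq D(u)$, it is a descent. In the remaining case, $v\notin\mathcal S$ and $D(v)=D(u)$. Then the fixed reply is a descent or a switch for $(r',g')$, and $v$ is of the same kind for $(r,g)$.

Thus $(r,g)$ is a layering of $\mathcal U$. ∎

#### 6) Proof of Theorem 2

Write $\iota(a)=j$ for $a\in\mathcal D_j$. Note that $\mathbf T_C^{-1}(c_j)\subseteq\mathcal D_1\cup\dots\cup\mathcal D_j$. Two words are confusable if and only if they have the same sequence of classes.

For the upper bound, take an $(n,M,\gamma)$-code with $M>2^{nR}$ and any codeword $u$. Among the codewords $v$ with $\iota(v_i)\le\iota(u_i)$ for all $i$, choose one which minimizes $\sum_i\iota(v_i)$. It explains the word $z$ with $z_i=c_{\iota(v_i)}$. By minimality, every codeword explaining $z$ lies in $\prod_i\mathcal D_{\iota(v_i)}$. Counting class sequences gives

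$$\gamma\le\prod_id_{\iota(v_i)}\le\prod_ih(u_i).\tag{12}$$

Now fix one codeword per message. Let $X$ be the letter in a uniformly chosen position of a uniformly chosen one of these codewords. Concavity and subadditivity of entropy give $nH(\pi(X))\ge\log M>nR$. By (12), $n\,\mathbb E\log h(X)\ge\log\gamma$. This proves the upper bound. Since a wiretap code exists, it also shows that $h(a)\geq2$ for some $a$.

For the lower bound, let $\gamma\geq 2$ and $\mathcal S_\gamma:=\{u\in\mathcal A^n:\prod_ih(u_i)\ge\gamma\}$. If this set is nonempty, partitioning it by class sequences gives a zero-error code. Suppose that $u\in\mathcal S_\gamma$ explains $z$, and choose $j_i\le\iota(u_i)$ with $d_{j_i}=h(u_i)$. The set $\mathcal V_{j_i}\cap\mathbf T_C^{-1}(z_i)$ contains $u_i$, so it meets at least $h(u_i)$ classes. All its letters $a$ satisfy $h(a)\ge h(u_i)$. The product of these sets therefore lies in $\mathcal S_\gamma$, and the list of $z$ has at least $\gamma$ elements.

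Finally, let $H(\pi(X))\ge R$. The number $R$ is smaller than $C_0(\mathbf T_B)$, which is the logarithm of the number of classes. After an arbitrarily small perturbation, we may thus assume that all probabilities of $X$ are positive and rational and that $H(\pi(X))>R$.

Let $n$ be a large multiple of their common denominator and $\gamma:=2^{n\mathbb E\log h(X)}\geq 2$. Then $\mathcal S_\gamma$ contains all words whose empirical distribution is that of $X$. These words have $2^{nH(\pi(X))-o(n)}>2^{nR}$ different class sequences. Hence $\Gamma(R)\ge\mathbb E\log h(X)$. ∎

## Appendix B. Proofs from Quantizer Analysis

*Proof of Lemma 2.* Boundedness follows from (5) and $\Lambda/M\le1/2$. If $\Omega=0$, then $\ell_{k+1}/\ell_k=\Lambda/M\in[1/3,1/2]$. If $\Omega>0$, then $\ell_k$ has a positive limit. In both cases there is a $k_0$ such that, for all $k\ge k_0$,

$$\ell_k>0,\qquad \ell_k/3\le\ell_{k+1}\le2\ell_k.$$

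Call two cells of level $k$ *separated* if their midpoints have distance at least $8\ell_k$. Separated cells are disjoint. If a cell of level $k\ge k_0$ has midpoint $y$, the midpoints of its children lie within $M\ell_{k+1}/2$ of $\Lambda y$. So any children of two separated cells have midpoints at distance at least

$$8\Lambda\ell_k-M\ell_{k+1}\ge(4\Lambda-3\Lambda)\ell_{k+1}\ge8\ell_{k+1},$$

and they are separated too. Two children of the same cell are separated if their numbers are distinct and congruent modulo 8.

Each $\mathcal M_i$ contains at least $\gamma/8$ numbers from one residue class. Using only these, we obtain at least $(\gamma/8)^{k-k_0}$ pairwise separated cells of level $k$. Each has length at least $3^{-(k-k_0)}\ell_{k_0}$. ∎

*Proof of Lemma 3.* Concatenate $j=n/n_1$ copies of the given code. Assign its $M_1^j$ messages independently and uniformly to $M$ bins, and merge the codeword sets within each bin. Codewords in different bins are not confusable. The probability that some bin is empty is at most $M\exp(-M_1^j/M)$, which tends to 0.

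Put $b:=\min\{M,\gamma_1^j\}$. In a nonempty list of the concatenated code, fix $b$ messages and reveal their bins one by one. Call a step *wasted* if fewer than $b/4$ bins have appeared so far and the step repeats one of them. Given the past, a step is wasted with probability at most $1/4$.

If fewer than $b/4$ bins appear in total, then more than $3b/4$ steps are wasted. This has probability at most $2^b4^{-3b/4}=2^{-b/2}$. There are at most $(\sharp\mathcal C)^n$ lists, and $b$ grows exponentially in $n$. So for large $n$, some assignment leaves no bin empty and spreads every nonempty list over at least $b/4$ bins. ∎
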